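# How Well Can Local Clustering on Labeled Graphs Be Approximated? Conditional Lower Bounds for the LAM Metric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Label-Aware Motif (LAM) framework scores a cluster around a seed by its label density divided by a motif-weighted conductance. Its authors use two densities, one linear and one quadratic in the label counts, and leave approximation guarantees open. We show that the two densities behave very differently. On graphs with $n$ nodes and $r$ query labels, the linear score has a polynomial-time $O(\log n)$-approximation, and the quadratic score has an $O(\sqrt r\log n)$-approximation. Our main result is a lower bound for the quadratic score under the Almost-Exponential Time Hypothesis. For all constants $0<\varepsilon<a\le1$, no polynomial-time algorithm achieves ratio $2^{(\log n)^{a-\varepsilon}}$ with $r\le 2^{(\log n)^a}$ labels. The exponent $a$ is therefore tight. With polynomially many labels, the same hypothesis excludes ratio $2^{(\log n)^{1-\varepsilon}}$ even on planar graphs of treewidth two that contain just two triangles. If clusters must be connected, the lower bound for general graphs needs only the assumption that NP has no quasi-polynomial-time algorithms.

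## 1 INTRODUCTION

A local clustering query on a labeled graph consists of a seed node and a set of labels. A good answer contains the seed, is well separated from the rest of the graph, and is rich in the requested labels. The LAM paper [1] expresses these goals as one score, a label density divided by a conductance. It evaluates two densities: the attribute score $\rho_1$ of Huang and Lakshmanan [10], which squares the count of each query label, and the average number $\rho_2$ of query labels per node.

*Example 1.1.* Consider four researchers with one query label each. If all four have the label DB, then $\rho_1=4^2/4=4$. If their labels are all different, then $\rho_1=1$. In both cases $\rho_2=1$. Thus only $\rho_1$ rewards members for agreeing with each other.

**Prior works.** The LAM paper proves that exact optimization is NP-hard by taking the density to be constant. It gives one heuristic for all densities and leaves algorithms with guarantees to future work. Its hardness argument concerns conductance alone. Since conductance has a logarithmic approximation, that argument cannot exclude a logarithmic approximation for the full score.

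**Our work.** We ask how good such a guarantee can be. Our contributions are as follows.

- Under the Almost-Exponential Time Hypothesis (Almost-ETH), the score with $\rho_1$ and at most $2^{(\log n)^a}$ query labels has no polynomial-time $2^{(\log n)^{a-\varepsilon}}$-approximation. With polynomially many labels, ratio $2^{(\log n)^{1-\varepsilon}}$ is excluded on planar graphs of treewidth two (Section 3).
- For connected clusters, a different reduction proves the bound for general graphs unless NP has quasi-polynomial-time algorithms (Section 4).
- Without the connectivity requirement, we obtain ratio $O(\log n)$ for $\rho_2$ and $O(\sqrt r\log n)$ for $\rho_1$. The latter shows that the exponent $a$ cannot be raised (Section 5).

The lower bounds apply to algorithms that read the whole graph, so an index built in polynomial time does not avoid them. They do need many query labels: with $O(\log n)$ labels we approximate both scores within $O(\log n)$.

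## 2 PRELIMINARIES & LITERATURE REVIEW

### 2.1 Notations and Problem Formulation

**Notations.** Let $G=(V,E)$ be a connected simple graph with $n$ nodes, label sets $L(u)$, a seed $s$, and $r=|L_q|$ query labels. A triangle has weight $\prod_u|L(u)\cap L_q|$, where $u$ ranges over its three nodes. The support $sup(e)$ is the total weight of the triangles through the edge $e$. For a fixed $\lambda\in(0,1)$, the LAM weights and conductance [1] are

$$w_M(e)=\lambda\, sup(e)+1-\lambda,\qquad \phi_M(H)=\frac{\mathrm{cut}(H)}{\min(\mathrm{vol}(H),\mathrm{vol}(V\setminus H))},$$

with cuts and volumes measured by $w_M$. Fixed parameters are rational, and $\log$ has base 2.

Let $c(H)\in\mathbb Z^r$ count the nodes of $H$ that carry each query label, and put $Z(H)=\|c(H)\|_2^2$. The two densities are $\rho_1=Z(H)/|H|$ and $\rho_2=\|c(H)\|_1/|H|$.

**Definition 1.** A *cluster* is a set $H\subsetneq V$ containing $s$. With $g(H)=1/(|H|\phi_M(H))$, its scores are

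$$f_1(H)=\frac{\rho_1}{\phi_M}=Z(H)\,g(H),\qquad f_2(H)=\frac{\rho_2}{\phi_M}=\|c(H)\|_1\,g(H).$$

An algorithm has ratio $\gamma$ if it always returns a cluster with at least $1/\gamma$ times the maximum score. As in the formal definition in [1], clusters need not be connected unless we say so.

**The hypothesis.** Almost-ETH [11] states that for no constant $\theta>0$ can 3SAT on $m$ variables be solved in deterministic time $O(2^{m^{1-\theta}})$. It is weaker than the Exponential Time Hypothesis, whose refutation is reported in [11] and which we do not use. Dinur's PCP theorem [6] gives the following form; see [11, Section 2.2].

**Fact 2.1.** *There are constants $\delta,\Delta>0$ with the following property. Consider 3CNF formulas on $m$ variables, each occurring in at most $\Delta$ clauses. Under Almost-ETH, for no $\theta>0$ can an $O(2^{m^{1-\theta}})$-time algorithm distinguish satisfiable formulas (YES) from formulas in which every assignment violates at least $\delta m$ clauses (NO).*

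We may assume that no clause repeats a variable.

### 2.2 Related Work

**Clustering on labeled graphs.** Huang and Lakshmanan [10] maximize $\rho_1$ under truss constraints and prove NP-hardness. Back de Luca, Fountoulakis and Yang [4] study local clustering with noisy labels. These works do not determine the worst-case ratio for the LAM score.

**Cut problems.** Räcke's trees [14] give a logarithmic approximation for minimum bisection, and Section 5 follows that method. A recent preprint [13] states NP-hardness of every constant ratio for uniform sparsest cut. The ratios excluded here exceed every power of $\log n$, so they must come from the labels.

**Choosing $k$ items with a quadratic objective.** The closest lower bound is Manurangsi's [11], which excludes ratio $2^{(\log n)^{1-\varepsilon}}$ for Densest $k$-Subgraph under Almost-ETH. From that work and birthday repetition [2] we take the plan of creating subexponentially many items, each holding partial information about an assignment.

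That reduction does not directly apply to $Z$, whose matrix is a Gram matrix of 0/1 vectors. Chan, Papailiopoulos and Rubinstein [5] describe the difficulty in their work on sparse PCA. Making an adjacency matrix positive semidefinite, by squaring it or adding a diagonal, destroys the gap of the usual hard instances. They obtain hardness for every constant ratio under the Small-Set Expansion Hypothesis. Our items are noisy copies of a whole assignment, and we test the clauses on each item separately. Pairs of items then interact only through agreement, which is a Gram kernel from the start.

**Table 1: Polynomial-time approximability of the LAM score.**

| Score and setting | Achieved here | Excluded here | Assumption |
|---|---|---|---|
| $f_2$; or $f_1$ with $r=O(\log n)$ | $O(\log n)$ | – | – |
| $f_1$, $r\le2^{(\log n)^a}$ | $O(2^{(\log n)^a})$ | $2^{(\log n)^{a-\varepsilon}}$ | Almost-ETH |
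| $f_1$, treewidth two, $r\le n^{O(1)}$ | $O(\sqrt r\log n)$ | $2^{(\log n)^{1-\varepsilon}}$ | Almost-ETH |
| $f_1$, connected clusters, $r\le2^{(\log n)^a}$ | – | $2^{(\log n)^{a-\varepsilon}}$ | NP not in quasi-polynomial time |

## 3 LOWER BOUNDS FOR THE LAM METRIC

This section proves two theorems. Both hold for every fixed $\lambda\in(0,1)$, whether or not clusters are required to be connected.

**Theorem 3.1.** *Assume Almost-ETH and fix $0<\varepsilon<a\le1$. No polynomial-time algorithm approximates $f_1$ within $2^{(\log n)^{a-\varepsilon}}$ on instances with at most $2^{(\log n)^a}$ query labels.*

**Theorem 3.2.** *Assume Almost-ETH and fix $0<\varepsilon<1$. No polynomial-time algorithm approximates $f_1$ within $2^{(\log n)^{1-\varepsilon}}$ on planar graphs of treewidth two with exactly two triangles and $O(n^2)$ query labels.*

The proofs have three steps. We first turn a formula into strings, so that a large set of strings has slightly higher agreement in the YES case than is possible in the NO case. We then amplify this difference with labels. Finally, we build graphs whose conductance acts as a budget on the number of chosen strings.

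### 3.1 Noisy Copies of an Assignment

Fix $0<\theta<1/21$ and put

$$\sigma=\frac1{\lceil m^\theta\rceil},\qquad \eta=\frac{\sigma^{10}}4,\qquad \beta=\frac{1+\sigma^2-\eta}2,\qquad \alpha=\beta+\frac{2\eta}5 .$$

Throughout, $m$ is sufficiently large. In particular, $\sigma\le\min(1/10,\delta/(4\Delta))$, $\eta^2m\ge6$, and $1/2\le\beta\le2/3$.

For $x,x'\in\{\pm1\}^m$, let $\mathrm{agr}(x,x')$ be the fraction of coordinates on which they agree. If a set $S$ has mean vector $\mu$, its *average agreement* over $S\times S$ equals $(1+\|\mu\|_2^2/m)/2$. Repeated strings count as different elements.

**Lemma 3.3.** *From a formula as in Fact 2.1 one can compute, in time $2^{O(\sigma m\log m)}$, a collection $X$ of strings and a positive integer $k\le2^{O(\sigma m\log m)}$ such that:*

- *(YES) some $k$ strings of $X$ have average agreement at least $\alpha$;*
- *(NO) every nonempty $S\subseteq X$ with average agreement greater than $\beta$ has $|S|\le ke^{-\eta m}$.*

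The idea is that the largest sets with a mean of length $\sigma\sqrt m$ have bias close to $\pm\sigma$ in most coordinates. The signs of these biases form an assignment. A filter then removes almost all strings around any assignment that violates many clauses.

**A small sample space.** Let $d=\lceil6\sigma m\rceil$. Evaluate every polynomial of degree less than $d$ over $\mathrm{GF}(2^{\lceil\log m\rceil})$ at $m$ fixed distinct points, and keep one bit of each value. This gives a $d$-wise independent collection $\mathcal W$ of strings in $\{\pm1\}^m$, with $2^d\le|\mathcal W|\le(2m)^d$.

For $y\in(-1,1)^m$, let $\mathbb E_y$ denote expectation over independent signs with mean vector $y$. Their density relative to the uniform distribution is $D_y(x)=\prod_i(1+y_ix_i)$. For a function $F=\sum_U\hat F(U)\prod_{i\in U}x_i$ on the cube, put $\|F\|_*=\sum_U2^{|U|}|\hat F(U)|$. This norm is submultiplicative and is at least $\max|F|$.

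**Lemma 3.4.** *If $\|y\|_1\le\sigma m$ and $\|p\|_*\le\sigma m$, then*

$$\tfrac12\,\mathbb E_y e^p\le\mathbb E_{x\in\mathcal W}[D_ye^p]\le\tfrac32\,\mathbb E_ye^p .$$

*Proof.* We have $\|D_ye^p\|_*\le e^{2\|y\|_1+\|p\|_*}\le e^{3\sigma m}$. Monomials of degrees $1,\dots,d$ average to zero on $\mathcal W$. Hence the averages of $D_ye^p$ on $\mathcal W$ and on the cube differ by at most $2^{-d-1}e^{3\sigma m}\le\frac12e^{-\sigma m}$, using $2^6>e^4$. The average on the cube is $\mathbb E_ye^p\ge e^{-\sigma m}$. □

**The filter.** Let $b_{C,i}\in\{\pm1\}$ be the value of variable $i$ that falsifies its literal in clause $C$. Define the multilinear polynomial

$$Q(x)=\frac1\Delta\sum_C\sigma^{3-|C|}\prod_{i\in C}\frac{\sigma+b_{C,i}x_i}{2}.$$

For an assignment $z\in\{\pm1\}^m$, the value $Q(\sigma z)$ is $\sigma^3/\Delta$ times the number of violated clauses. It is zero if $z$ is satisfying. In the NO case it is at least $4\sigma^4m$ for every $z$.

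On $[-1,1]^m$ we have $|\partial_iQ|\le1/2$. Also, $\|Q\|_*\le(3/2)^3m\le4m$. Put

$$p_0=4\sigma^4(Q-\sigma^4m),\qquad X=\{x\in\mathcal W:p_0(x)\le0\}.$$

Then $\|p_0\|_*\le20\sigma^4m\le\sigma m$. Flipping one sign changes $Q$ by at most 1, so the bounded differences inequality gives $\mathbb E_ye^{\kappa(Q-Q(y))}\le e^{\kappa^2m/8}$ for all real $\kappa$. Taking $\kappa=\pm4\sigma^4$ yields

$$Q(y)=0\ \Longrightarrow\ \mathbb E_ye^{p_0}\le e^{-2\sigma^8m},\tag{1}$$

$$Q(y)\ge2\sigma^4m\ \Longrightarrow\ \mathbb E_ye^{-p_0}\le e^{-2\sigma^8m}.\tag{2}$$

**The budget.** Let

$$I(u)=\tfrac12\ln(1-u^2)+u\,\mathrm{artanh}\,u=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\qquad K=|\mathcal W|e^{-mI(\sigma)}.$$

Since $I(\sigma)\le\sigma^2$, we have $Ke^{-\eta m}\ge e^{3\sigma m}$. Choose an integer $k$ between $Ke^{-\eta m}/8$ and $Ke^{-\eta m}/4$. Evaluating $I(\sigma)$ to within $1/(100m)$ suffices to find one.

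*Proof of Lemma 3.3.* **YES case.** Let $z$ be a satisfying assignment and set $y=\sigma z$. Define

$$p_\pm(x)=\eta\big(\pm(\langle z,x\rangle-\sigma m)-\eta m\big).$$

Both functions have norm at most $3\eta m\le\sigma m$. Hoeffding's lemma gives $\mathbb E_ye^{p_\pm}\le e^{-\eta^2m/2}\le e^{-3}$, and (1) gives $\mathbb E_ye^{p_0}\le e^{-3}$.

Let $S_0\subseteq X$ consist of the strings of $\mathcal W$ on which $p_0,p_+,p_-$ are all nonpositive. Its indicator is at least $1-e^{p_0}-e^{p_+}-e^{p_-}$. By Lemma 3.4,

$$\mathbb E_{\mathcal W}[D_y\mathbf 1_{S_0}]\ge\tfrac12-\tfrac92e^{-3}\ge\tfrac14 .$$

On $S_0$ we have

$$\ln D_y(x)=mI(\sigma)+(\langle z,x\rangle-\sigma m)\,\mathrm{artanh}\,\sigma\le mI(\sigma)+\eta m.$$

Therefore $|S_0|\ge Ke^{-\eta m}/4\ge k$. The mean $\mu$ of any $k$ strings in $S_0$ satisfies $\langle z,\mu\rangle\ge(\sigma-\eta)m$. Hence $\|\mu\|_2^2/m\ge(\sigma-\eta)^2\ge\sigma^2-\eta/5$, and the average agreement is at least $\alpha$.

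**NO case.** Suppose $S\subseteq X$ has mean $\mu$ with $\|\mu\|_2^2>(\sigma^2-\eta)m$. Scale $\mu$ down to a vector $y\in(-1,1)^m$ with $\|y\|_2^2=(\sigma^2-\eta)m$. Then $\|y\|_1\le\sigma m$, and

$$\mathbb E_{x\in S}\ln D_y=\sum_i\Big(\tfrac12\ln(1-y_i^2)+\mu_i\,\mathrm{artanh}\,y_i\Big)\ge\sum_iI(y_i).$$

Both $p=0$ and $p=-p_0$ are nonnegative on $S$. For either choice, Jensen's inequality and Lemma 3.4 give

$$|S|\le\tfrac32|\mathcal W|\,e^{-\sum_iI(y_i)}\,\mathbb E_ye^p.\tag{3}$$

The power series shows that $J(u)=I(\sqrt u)$ satisfies $J''\ge1/6$ and $0\le J'(\sigma^2)\le1$. Let $z$ be the sign vector of $y$, with either sign at zeros. Then $|y_i^2-\sigma^2|\ge\sigma|y_i-\sigma z_i|$. Expanding $J$ at $\sigma^2$ and applying Cauchy–Schwarz,

$$\sum_iI(y_i)\ge mI(\sigma)-\eta m+\frac{\sigma^2}{12m}\|y-\sigma z\|_1^2.\tag{4}$$

If $\|y-\sigma z\|_1\ge4\sigma^4m$, the last term is at least $\sigma^{10}m=4\eta m$, and we use $p=0$. Otherwise $Q(y)\ge Q(\sigma z)-2\sigma^4m\ge2\sigma^4m$. We then use $p=-p_0$, for which (2) gives $\mathbb E_ye^p\le e^{-4\eta m}$. In both cases, (3) and (4) imply

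$$|S|\le\tfrac32Ke^{-3\eta m}\le12ke^{-2\eta m}\le ke^{-\eta m}.\qquad\square$$

### 3.2 Amplification through Labels

Fix an integer $1\le t\le\eta m$. Create one query label for every sequence of $t$ coordinates and $t$ signs, so that $r=(2m)^t$. A string carries the label if it has those signs at those coordinates. We call the labeled strings *items*. Put

$$\Lambda=3(m\beta)^t\ge1,\qquad \gamma=e^{\eta t/2}/3.$$

**Lemma 3.5.** *In the YES case, some set $S$ of $k$ items has $Z(S)\ge\gamma\Lambda k^2$. In the NO case, every set $S$ of $h$ items has $Z(S)\le\Lambda h(h+k)$.*

*Proof.* Let $A_j(S)=\sum_{x,x'\in S}\mathrm{agr}(x,x')^j$. Counting shared labels gives $Z(S)=m^tA_t(S)$. In the YES case, Jensen's inequality gives $A_t(S)\ge\alpha^tk^2$. The claim follows because $\alpha/\beta\ge1+3\eta/5\ge e^{\eta/2}$.

In the NO case, put $k_0=ke^{-\eta m}$. Lemma 3.3 implies $A_1(S')\le\beta|S'|^2+k_0|S'|$ for every $S'\subseteq X$. Choose $j$ coordinates independently and uniformly, and partition $S$ into classes $S'$ by the signs at these coordinates. Two strings share a class with probability $\mathrm{agr}(x,x')^j$. Thus

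$$A_{j+1}(S)=\mathbb E\sum_{S'}A_1(S')\le\beta\,\mathbb E\sum_{S'}|S'|^2+k_0h=\beta A_j(S)+k_0h.$$

As $\beta\le2/3$, induction gives $A_t(S)\le\beta^th^2+3k_0h$. Finally, $k_0\le k2^{-t}\le k\beta^t$. □

### 3.3 Turning Conductance into a Budget

The LAM score has no cardinality constraint, so the graph must supply one. The next construction also allows extra nodes, called *terminals*, which are needed in Section 4.

**Lemma 3.6.** *Consider a bipartite graph between items and terminals, with no isolated terminal and with labels on only one side. Let $k\ge1$, and let $N\ge2$ be at least $k$ and at least the numbers of items, terminals and edges. One can add unlabeled nodes and edges, in time polynomial in $N$, to obtain an instance with $N\le n\le16N^5$. For $\Gamma=4k^2N^3$, it has these properties:*

1. *Every cluster $H$ containing $h$ items has $g(H)\le4\Gamma/(h+k)^2$.*
2. *For every set $S$ of $k$ items, some connected cluster $H$ contains $S$ and all terminals adjacent to $S$, and has $g(H)\ge\Gamma/(24k^2)$.*

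*No edge is added at a terminal.*

*Proof.* Put $W=4N^4$, so that $\Gamma=k^2W/N$. Add two cliques $V_0\ni s$ and $V_1$ of $kW$ nodes each, joined by a matching of $kN$ edges. Join every item to $s$, to $N$ nodes of $V_1$, and to $W$ private leaves.

The graph is connected and has maximum degree at most $2kW$. At most $2NW$ edges lie outside the cliques. The labeled nodes form an independent set, so all edges have the same LAM weight, which we normalize to 1.

For (1), note that $4\Gamma/(h+k)^2\ge4N$. There are three cases.

- If $H$ splits a clique, then $\mathrm{cut}(H)\ge kW/2$ and $\mathrm{vol}(H)\le2kW|H|$. Hence $g(H)\le4$.
- If $H$ contains both cliques, then $\mathrm{vol}(V\setminus H)\le4NW$, $|H|\ge2W$ and $\mathrm{cut}(H)\ge1$. Hence $g(H)\le2N$.
- Otherwise $H$ contains $V_0$ and avoids $V_1$, and $\mathrm{vol}(H)\le2k^2W^2$.

In the third case, let $j$ count the leaves in $H$ whose item is also in $H$. Then

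$$|H|\ge kW+j,\qquad \mathrm{cut}(H)\ge N(h+k)+Wh-j.$$

If $j\ge Wh/2$, the product of these bounds is at least $WN(h+k)^2/2$. If $j<Wh/2$, then $h\ge1$, and the product is at least $W^2/2\ge WN(h+k)^2/2$. Dividing the volume bound by this quantity proves (1).

For (2), let $H$ consist of $V_0$, $S$, and the leaves and terminals adjacent to $S$. Then $|H|\le3kW$ and $\mathrm{cut}(H)\le2kN+2N\le4kN$. Each side contains a clique and so has volume at least $k^2W^2/2$. Hence $g(H)\ge W/(24N)=\Gamma/(24k^2)$. □

*Proof of Theorem 3.1.* Take

$$\theta=\varepsilon/22,\qquad t=\lfloor m^{a-11\theta}\rfloor,\qquad N=2^{\lceil m^{1-\theta/2}\rceil}.$$

For large $m$ we have $1\le t\le\eta m$ and $N\ge\max(|X|,k,r)$. Apply Lemma 3.6 to the items, with no terminals. Then $m^{1-\theta/2}\le\log n\le m$, and

$$\log r=t\log(2m)\le m^{a-\theta}\le(\log n)^a.$$

By Lemmas 3.5 and 3.6, a YES instance has a connected cluster of score at least $\gamma\Lambda\Gamma/24$. In a NO instance, every cluster has score at most $4\Lambda\Gamma$. The quotient is

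$$\gamma/96=\exp\big(\Omega(m^{a-21\theta})\big)>2^{(\log n)^{a-\varepsilon}}.$$

An algorithm with the stated ratio would therefore distinguish the two cases in time $N^{O(1)}=2^{O(m^{1-\theta/2})}$, contrary to Fact 2.1. □

### 3.4 Two Triangles Suffice

The cliques above provide a large volume on few nodes. Under the LAM weights, a triangle with many labels does the same.

*Proof of Theorem 3.2.* Use the preceding parameters with $a=1$. Replace each label by $N$ copies, and multiply $\Lambda$ by $N$. Lemma 3.5 still holds, and now $\Lambda\ge N$.

Take disjoint triangles $V_0\ni s$ and $V_1\ni s'$, and give each of their six nodes $N$ private query labels. Join each item to $s$ by an edge, and to $s'$ by $N$ paths of length two. Join $s$ to $s'$ by $kN$ further paths of length two. All midpoints are new and unlabeled.

This is a series-parallel graph with a triangle attached at each end. It is planar, has treewidth two, and contains no other triangle. It has between $N$ and $O(N^2)$ nodes, and $O(N^2)$ labels.

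Each triangle edge has weight $\omega=\lambda N^3+1-\lambda$, which is at least $10N^2$ for large $m$. There are at most $5N^2$ other edges, each of weight $1-\lambda$. Together they contribute at most $\omega$ to the volume. Put $\Gamma'=\omega/((1-\lambda)N)\ge10N$.

In the YES case, take the connected cluster $H=V_0\cup S$, with $S$ from Lemma 3.5. We have $|H|\le4k$ and $\mathrm{cut}(H)\le3(1-\lambda)kN$. Both sides have volume at least $6\omega$. Thus $f_1(H)\ge\gamma\Lambda\Gamma'/2$.

In the NO case, a cluster with $h$ items has $|H|\ge h+1$ and

$$Z(H)\le\Lambda h(h+k)+6N\le6\Lambda(h+1)(h+k).$$

Its density is therefore at most $6\Lambda(h+k)\le12\Lambda N$. We again have three cases.

- If $H$ splits a triangle, its cut is at least $2\omega$. The total volume is at most $13\omega$, so $\phi_M(H)\ge1/4$.
- If $H$ contains both triangles, charge each edge inside $V\setminus H$ to the cut edge from its midpoint to $s'$. No cut edge is charged twice, so $\phi_M(H)\ge1/3$.
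- Otherwise $H$ contains $V_0$ and avoids $V_1$. It cuts all $N(h+k)$ length-two paths leading to $s'$ from $s$ and from its items. Since $\mathrm{vol}(H)\le7\omega$, we get $\phi_M(H)\ge(h+k)/(7\Gamma')$.

In every case $f_1(H)\le42\Lambda\Gamma'$. The quotient is $\gamma/84$, and the argument ends as for Theorem 3.1. □

## 4 CONNECTED CLUSTERS

Community search usually asks for a connected answer [10]. With this requirement, a weaker assumption suffices.

**Theorem 4.1.** *Fix $\lambda\in(0,1)$ and $0<\varepsilon<a\le1$. Unless every NP problem has a deterministic quasi-polynomial-time algorithm, no polynomial-time algorithm approximates the maximum of $f_1$ over connected clusters within $2^{(\log n)^{a-\varepsilon}}$, even with at most $2^{(\log n)^a}$ query labels.*

The items will be answers in a two-prover game. Labels sit on terminals, which a connected cluster can reach only through items. Choosing few answers per question is limited by the soundness of the game. Choosing many answers on a few questions is limited by expansion.

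*Proof.* **The game.** By [7], there is a constant $\delta'>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\delta'$ fraction of the clauses. This holds when each of the $m'$ clauses has three distinct variables and each of the $m$ variables occurs in exactly five clauses.

The first prover receives a uniform clause and returns one of its seven satisfying assignments. With probability $1/2$, the second prover receives a blank question, whose only answer is always accepted. Otherwise it receives a uniform variable of that clause and must return the value chosen by the first prover. Blank questions of this kind go back to Feige and Kilian [8].

In the NO case, the game has value at most $1-\delta'/6$. By Raz's theorem [15], its $\ell$-fold parallel repetition has value at most $b^{-3}$, where $b=2^{c_0\ell}$ and $c_0>0$ is a constant.

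Write $u,v$ for the two questions in the repeated game. Let $\pi_{uv}$ map an answer to $u$ to the accepted answer to $v$. If $v$ has $j$ nonblank coordinates, then $\Pr[v]=2^{-\ell}m^{-j}$. Given $v$, the question $u$ is uniform over $d_v=5^j(m')^{\ell-j}$ compatible questions.

**Items and terminals.** Create an unlabeled item $(u,\xi)$ for each question $u$ and answer $\xi$. For each compatible pair $u,v$ and each $\zeta$ in the image of $\pi_{uv}$, create $(5m')^\ell/d_v$ terminals. Join them to all items $(u,\xi)$ with $\pi_{uv}(\xi)=\zeta$. Create $m^{\ell-j}$ query labels for each pair $(v,\zeta)$, and put all of them on every terminal belonging to that pair. Set $k=(m')^\ell$.

For a set $S$ of items, let $S_u$ be its set of answers to $u$, and let $Y(S)$ be the set of adjacent terminals. The multiplicities give

$$Z(Y(S))=Z^*\;\mathbb E\,\big|\pi_{uv}(S_u)\cap\pi_{u'v}(S_{u'})\big|,\qquad Z^*=(2m)^\ell(5m')^{2\ell},\tag{5}$$

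where $u,u'$ are independent given $v$. A satisfying assignment selects $k$ items with $Z(Y(S))=Z^*$.

**Expansion.** Put $\tau=1/(10\ln m')$. We claim that every set $U$ of first-prover questions satisfies

$$\Pr[u\in U,\ u'\in U]\le\Pr[u\in U]^{1+\tau}.\tag{6}$$

Let $\mathbf T_\nu$ be the noise operator on $[m']^\ell$ that keeps each coordinate with probability $\nu$ and otherwise resamples it uniformly. The General Hypercontractivity Theorem [12, Chapter 10] states that

$$\|\mathbf T_\nu F\|_2\le\|F\|_{2/(1+\tau)}\quad\text{whenever}\quad\nu^2\le\frac{1-\tau}{1+\tau}(m')^{-\tau}.$$

Our choice of $\tau$ allows $\nu^2=1/2$.

On one coordinate, the transition matrix from $u$ to $u'$ is $(\Pi+P)/2$. Here $\Pi$ resamples uniformly, and $P$ is the clause–variable–clause walk, so $0\preceq P\preceq\mathrm{Id}$. Tensor powers preserve the order of positive semidefinite matrices. Hence the full transition matrix is at most $\mathbf T_{1/2}$ in that order. The left side of (6) is therefore at most $\|\mathbf T_{1/\sqrt2}\mathbf 1_U\|_2^2$, which proves the claim.

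**NO case.** Let $|S|=h$ and $\kappa=h/k=\mathbb E|S_u|$. Split $S$ into $S'$, the items whose questions have $|S_u|\le b$, and the remaining items $S''$.

Consider the following strategy. The first prover returns a random element of $S'_u$. The second samples $u'$ given $v$ and projects a random element of $S'_{u'}$. They answer arbitrarily when a list is empty. By (5), they win with probability at least $Z(Y(S'))/(Z^*b^2)$. Hence $Z(Y(S'))\le Z^*/b$.

Next, let $U_i=\{u:|S''_u|\ge i\}$ for $i\ge1$. Each $U_i$ has probability at most $\kappa/b$, and these probabilities sum to at most $\kappa$. By (5) and (6),

$$\frac{Z(Y(S''))}{Z^*}\le\mathbb E\min(|S''_u|,|S''_{u'}|)=\sum_i\Pr[u,u'\in U_i]\le\kappa(\kappa/b)^\tau.$$

The sets $Y(S')$ and $Y(S'')$ partition $Y(S)$, so their count vectors add. Therefore

$$Z(Y(S))\le2Z^*\big(b^{-1}+\kappa^{1+\tau}b^{-\tau}\big)\le2Z^*b^{-\tau}\frac{(h+k)^2}{k^2}.$$

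**The instance.** The numbers of items, terminals, edges and labels are at most $2^B$, for some $B=O(\ell\log m)$. Apply Lemma 3.6 with $N=2^{\lceil B^{1/a}\rceil}$. Then $r\le2^{(\log n)^a}$ and $(\log n)^a=O(\ell\log m)$.

A connected cluster with item set $S$ contains no terminal outside $Y(S)$. In the NO case its score is thus at most $8b^{-\tau}Z^*\Gamma/k^2$. In the YES case some connected cluster has score at least $Z^*\Gamma/(24k^2)$. The quotient is $b^\tau/192$.

Take $\ell=\lceil\log m\rceil^C$ for an integer constant $C>2a/\varepsilon$. The quotient is then $2^{\Omega((\log m)^{C-1})}$, whereas

$$(\log n)^{a-\varepsilon}=O\big((\log m)^{(C+1)(1-\varepsilon/a)}\big)=o\big((\log m)^{C-1}\big).$$

The reduction takes quasi-polynomial time, which completes the proof. □

## 5 APPROXIMATION ALGORITHMS

We return to Definition 1, with no connectivity requirement.

**Theorem 5.1.** *In time polynomial in $n$ and $r$, one can approximate $f_2$ within $O(\log n)$ and $f_1$ within $O(\sqrt r\log n)$. In time $8^r\,\mathrm{poly}(n,r)$, one can approximate $f_1$ within $O(\log n)$.*

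We use Räcke's theorem [14] in the form presented in [16, Sections 15.2–15.3]. Given a weighted graph, one can compute in polynomial time weighted trees $T_i$ on $V$ and probabilities $p_i$ such that every $H\subseteq V$ satisfies

$$\mathrm{cut}(H)\le\mathrm{cut}_{T_i}(H)\ \text{ for all }i,\qquad\sum_ip_i\,\mathrm{cut}_{T_i}(H)\le O(\log n)\,\mathrm{cut}(H).$$

**Lemma 5.2.** *Given $y\in\mathbb Z_{\ge0}^r$ with $\|y\|_1\le2r$, one can compute in polynomial time a list of clusters with the following property. For every cluster $H$, some listed $H'$ has $\langle y,c(H')\rangle=\langle y,c(H)\rangle$ and $g(H')\ge g(H)/O(\log n)$.*

*Proof.* Define the signature of $H$ as

$$\Big(|H|,\ \ \sum_{u\in H}\deg(u),\ \ \sum_{u\in H}\sum_{e\ni u}sup(e),\ \ \langle y,c(H)\rangle\Big).$$

Its entries are nonnegative integers, additive over nodes, and bounded by $n$, $n^2$, $n^3r^3$ and $2rn$. It determines the size of $H$ and the volumes of both sides.

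Root each tree at $s$. For each subtree, each signature, and each choice of whether its root is selected, compute the minimum tree cut inside that subtree. Merge children one at a time, adding signatures and paying for the connecting edge when exactly one of its ends is selected. At the root, require $s$ to be selected. List a minimizer for every attainable signature of size less than $n$.

For any cluster $H$, some tree has $\mathrm{cut}_{T_i}(H)\le O(\log n)\,\mathrm{cut}(H)$. The set $H'$ listed for this tree and the signature of $H$ satisfies $\mathrm{cut}(H')\le\mathrm{cut}_{T_i}(H')\le\mathrm{cut}_{T_i}(H)$. □

*Proof of Theorem 5.1.* Run Lemma 5.2 for each vector in a family, and return the best listed cluster. For $f_2$, the all-ones vector suffices.

For $f_1$, let $c$ be the count vector of an optimal cluster. We may assume $c\ne0$. By Cauchy–Schwarz, the corresponding $H'$ has $Z(H')\ge\langle y,c\rangle^2/\|y\|_2^2$. Among the all-ones vector and the $r$ unit vectors, the best value of this bound is

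$$\max\big(\|c\|_1^2/r,\ \|c\|_\infty^2\big)\ge\|c\|_1\|c\|_\infty/\sqrt r\ge\|c\|_2^2/\sqrt r.$$

For the last claim we search a net of directions, as is standard in low-rank quadratic optimization (see, e.g., [3]). Try all nonzero $y\in\mathbb Z^r_{\ge0}$ with $\|y\|_1\le2r$. There are at most $\binom{3r}{r}\le8^r$ of them. The vector with entries $y_l=\lceil\sqrt r\,c_l/\|c\|_2\rceil$ has $\|y\|_2\le2\sqrt r$, so it belongs to this family. It also has $\langle y,c\rangle\ge\sqrt r\|c\|_2$, and therefore loses a factor of at most 4. □

**Discussion.** For $r\le2^{(\log n)^a}$ and large $n$, the ratio $O(\sqrt r\log n)$ is below $2^{(\log n)^a}$. Hence Theorem 3.1 has the right exponent. These algorithms read the whole graph and use large tables. They establish which guarantees are possible, but they do not offer the local running time of the heuristic in [1] or of PageRank sweeps [9].

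## 6 CONCLUSION

Under Almost-ETH, the choice of label density determines how well the LAM score can be approximated. The linear density allows a logarithmic ratio. For the quadratic density with up to $2^{(\log n)^a}$ labels, ratio $O(2^{(\log n)^a})$ is achievable and ratio $2^{(\log n)^{a-\varepsilon}}$ is not. In particular, no polynomial-time method has a polylogarithmic guarantee for both densities used in [1].

We have not shown that the logarithmic ratio for $f_2$ is optimal, or that a fixed power of $r$ is necessary for $f_1$. Matching upper bounds for connected clusters also remain open.
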